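\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\allowdisplaybreaks

\begin{document}

\title{Approximation Algorithms for Dynamic Line Switching Under Decision-Dependent Failures in Radial and Locally Meshed Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wildfire-prone weather, loading a power line makes it more likely to fail. The resulting multi-stage switching problem has exponentially many states, and the simple policies proposed for it lack performance guarantees. We prove such guarantees for the expected load shedding cost, in a model with one unlimited source, no ramping or angle limits, and no cap on the number of failures. Failures may be independent or adversarially correlated, and the wildfire scenario tree is arbitrary. Suppose that each biconnected component of the grid has at most $k$ failure-prone lines, that lines have no flow limits, and that failure probabilities are concave (for example, affine) in the flow. For fixed $k$, we compute in polynomial time local look-up tables whose cost is within a factor $(2k)^{O(k)}$ of optimal, whatever the grid size and the horizon. For $k\ge3$, a factor $k!/2-1$ is NP-hard to achieve, so the best possible factor is $k^{\Theta(k)}$ unless P${}={}$NP. Under radial operation, the algorithm also handles flow limits and arbitrary nondecreasing failure curves, with an extra additive error. Finally, on tree grids with known loads and affine failure probabilities, a policy that uses no wildfire forecast is within a factor $3$ of an operator who knows the entire evolution of the fire.
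\end{abstract}

\section{Introduction}

An operator facing a wildfire must weigh present service against future service. Serving a load raises the flow on the lines that feed it, and a heavily loaded line is more likely to fail and stay out for the rest of the event. The operator can shed the load, reroute it by switching lines, or accept the risk. This is a multi-stage problem with \emph{decision-dependent uncertainty} (DDU).

Estrada-Garcia, Jiang, and Moreira~\cite{EJM} formulated this problem as a distributionally robust optimization (DRO) model on a wildfire scenario tree and applied nested decomposition to it. They also built a \emph{mapping policy}, in which each switch consults a table indexed by the availability of a few redundant lines. In their case study, this policy came within about $4\%$ of the fully dynamic one. Their experiment raises three questions. Why should local tables suffice when one load depends on many distant lines? Can good tables be found without first solving the exponential-size dynamic program? And when is the scenario tree needed at all?

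We answer these questions for a load shedding version of their model. We keep the arbitrary scenario tree, the switching decisions, and the flow-dependent, permanent, arbitrarily correlated failures. We assume one source of unlimited capacity, and we omit generation costs, ramping limits, angle limits, and the cap on the number of failures. Our parameter is the size $k$ of the largest \emph{zone}, where the failure-prone lines of each biconnected component form a zone. For example, $k=1$ for a tree and $k=2$ for a tree of double-circuit corridors.

Small zones do not make the problem separable. A load may pass through any number of zones, and shedding it relieves all of them. Thus, each zone acting alone may sacrifice a different load when one common sacrifice would do.

We make three contributions.
\begin{enumerate}
\item \emph{Mapping policies with a guarantee} (Theorem~\ref{thm:main}). For fixed $k$, no flow limits, and concave failure curves, one linear program (LP) and one small dynamic program per zone give, in polynomial time, a mapping policy within a factor $(2k)^{O(k)}$ of optimal. They also give deterministic lower and upper bounds that certify this. Under radial operation, flow limits and arbitrary nondecreasing curves are allowed. The factor is then $(2k/\varepsilon)^{O(k)}$, with an additive error of $\varepsilon$ times the total value of the load.
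\item \emph{A matching hardness result} (Theorem~\ref{thm:hard}). In the first of these settings, approximation within $k!/2-1$ is NP-hard for each $k\ge3$.
\item \emph{A policy without forecasts} (Theorem~\ref{thm:radial}). On tree grids with known loads and affine failure probabilities, with or without flow limits, a simple pricing rule costs at most three times the optimum under perfect wildfire foresight. With a single loop, no rule without forecasts has a finite factor.
\end{enumerate}
These factors apply to the load that is \emph{lost}. A constant-factor guarantee on the load that is served would say little when the optimum serves nearly everything.

The main step is a bound on how much an optimal policy can use coordination between zones. If the zones are driven by independent randomness, then a load that is rarely shed cannot be very sensitive to events in many of them. We write this fact as one linear inequality per load. Together with local constraints, it gives a polynomial-size relaxation of the dynamic program.

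Section~\ref{sec:lit} reviews related work. Section~\ref{sec:model} gives the model and the main theorem, Section~\ref{sec:alg} the algorithm and the hardness result, and Section~\ref{sec:radial} the policy for tree grids. Section~\ref{sec:concl} concludes. Proofs are in the appendix.

\section{Literature Review}\label{sec:lit}

Moreira et al.~\cite{Moreira} studied flow-dependent failures in a two-stage DRO model. Multi-stage models have been treated by decomposition~\cite{EJM,YuShen}, building on~\cite{Zou}, by approximate dynamic programming~\cite{Zhao}, and by reinforcement learning~\cite{Raut}. These works model grid operations in more detail than we do. To our knowledge, none gives an approximation factor in polynomial time (see Table~\ref{tab:lit}). The complexity of deterministic switching and reconfiguration is studied in~\cite{Lehmann,Wallisch}.

\begin{table}[ht]
\centering\small
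\caption{Multi-stage methods for flow-dependent line failures.}\label{tab:lit}
\begin{tabular}{llll}
\hline
Work & Grid & Method & Polynomial-time factor\\
\hline
Estrada-Garcia et al.~\cite{EJM} & Transmission & Nested decomposition & --\\
Zhao et al.~\cite{Zhao} & Distribution & Linear value functions & --\\
Raut et al.~\cite{Raut} & Distribution & Reinforcement learning & --\\
Theorem~\ref{thm:main}(a) & Fixed $k$, no flow limits & LP and local tables & $(2k)^{O(k)}$\\
Theorem~\ref{thm:radial} & Tree & Online pricing & $3$\\
\hline
\end{tabular}
\end{table}

Approximation algorithms for multi-stage covering problems~\cite{Swamy,Byrka} assume that decisions do not affect the distribution. The closest results on decentralization concern a single round of exogenous randomness. They are the universal set cover algorithms of Grandoni et al.~\cite{Grandoni} and the communication-free vertex cover algorithm of Censor-Hillel et al.~\cite{Censor}. Our zones are controlled processes over any number of stages. The loss from ignoring correlation was studied for static problems in~\cite{Agrawal}.

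We use several known tools. Our LP has conditional variables in the spirit of Sherali and Adams~\cite{Sherali}. Its coupling inequality comes from the Hoeffding decomposition~\cite{Hoeffding,Efron}, and it is rounded at a threshold as in~\cite{Hochbaum}. The policy for trees combines the local-ratio idea~\cite{BarYehuda} with cost balancing from inventory control~\cite{Levi}. The hardness proof starts from a theorem of Sachdeva and Saket~\cite{Sachdeva}.

\section{Dynamic Line Switching with Flow-Dependent Failures}\label{sec:model}

\subsection{Scenario tree and grid}

The wildfire follows an explicitly given scenario tree with root $1$ and $T$ stages. Node $n$ has children $\mathcal C(n)$, and $\Pi(n)$ is the path from the root to $n$.

The grid is a multigraph with a source bus of unlimited capacity. A set $\mathcal L$ of lines is \emph{monitored}. A monitored line $l$ can fail and has a flow limit $u_{ln}\in(0,\infty]$ at node $n$. The other lines never fail and have no limits. In addition, a given set of lines of either kind may be out of service at each node.

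Node $n$ has a set $\D_n$ of loads, and $\D$ is the disjoint union of these sets. Load $i$ has a bus, a demand $d_i>0$, and a weight $w_i\ge0$. The weight is the cost of shedding the load entirely, multiplied by the probability of its node. We write $d(J)=\sum_{i\in J}d_i$ and $w(J)=\sum_{i\in J}w_i$. We assume that the lines in service at $n$ connect every load in $\D_n$ to the source, since any other load is lost under every policy.

\subsection{The multi-stage model}

Let $A\subseteq\mathcal L$ be the set of failed lines at node $n$. The operator closes some lines that are in service and not in $A$, and serves a fraction $x_i\in[0,1]$ of each load in $\D_n$. The flows $f$ must obey the DC power flow equations and the flow limits. On the move to $m\in\mathcal C(n)$, a random set $R\subseteq\mathcal L$ fails. Its law lies in
\[
\mathcal P(q_m(|f|))=\{\Pp:\ \Pp(l\in R)\le q_{lm}(|f_l|)\ \text{ for all } l\},
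\]
where the \emph{failure curves} $q_{lm}:[0,\infty)\to[0,1]$ are nondecreasing and can be evaluated exactly in polynomial time. The cost-to-go is
\begin{equation}\label{eq:Q}
Q_n(A)=\inf_{x,f}\Big\{\sum_{i\in\D_n}w_i(1-x_i)+\sum_{m\in\mathcal C(n)}\ \sup_{\Pp\in\mathcal P(q_m(|f|))}\E_\Pp\, Q_m(A\cup R)\Big\},
\end{equation}
and $\OPT=Q_1(\emptyset)$. The \emph{cost} of a policy is its worst-case expected cost.

We call this the \emph{robust model}. In the \emph{independent model}, $\mathcal P$ contains only product laws. Since $Q_m$ is nondecreasing in $A$, the latter is the ordinary stochastic program with failure probabilities $q_{lm}(|f_l|)$.

Besides the omissions listed in the introduction, there is one difference from~\cite{EJM}. That paper bounds \emph{survival} probabilities from above, which without its cap would allow all lines to fail at once. We bound failure probabilities from above, as in~\cite{Moreira}.

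\subsection{Zones and the main result}

Form $G_n$ from the grid by deleting the lines out of service at $n$, contracting the remaining unmonitored lines, and keeping the component of the source. Partition $\mathcal L$ into \emph{zones} so that every cycle of every $G_n$ lies in one zone, and let $k$ be the largest zone size. Grouping the monitored lines by biconnected components of the grid always gives such a partition.

A policy is \emph{radial} if its closed monitored lines always form a forest in $G_n$. This is the usual notion when every line is monitored. Let $\OPT_{\rm rad}$ be the value of~\eqref{eq:Q} over radial policies.

A \emph{mapping policy} has one table for each zone $B$. Given the node $n$ and the local failures $A\cap B$, the table lists the lines of $B$ to close and an allowance $x_i^B$ for each load. Each load is served at its smallest allowance. Unlike the tables in~\cite{EJM}, ours depend on the wildfire node and also set the served load.

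\begin{theorem}\label{thm:main}
Fix $k$. The following hold in both the robust and the independent model.
\begin{enumerate}
\item[(a)] Suppose that there are no flow limits and that, for a fixed $\nu\ge1$, every curve satisfies $q(cf)\le c^\nu q(f)$ for all $c\ge1$ and $f\ge0$. Then one can compute in polynomial time a mapping policy and numbers $\LB$ and $\UB$ such that
\[
\LB\le\OPT\le\text{cost of the policy}\le\UB\le(2k)^{O(\nu k)}\,\LB.
\]
\item[(b)] Allow arbitrary flow limits and nondecreasing curves, and fix a rational $\varepsilon\in(0,1]$. Then one can compute in polynomial time a feasible radial mapping policy of cost at most
\[
(2k/\varepsilon)^{O(k)}\,\OPT_{\rm rad}+\varepsilon\,w(\D).
\]
\end{enumerate}
\end{theorem}

Every concave curve satisfies the condition in (a) with $\nu=1$. This includes $\min\{1,\gamma+\beta f\}$, with or without an extra risk for carrying any flow. Part (b) covers overload indicators~\cite{EJM} and step-shaped curves~\cite{Raut}. Neither part restricts how the curves and loads vary over the tree.

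\section{A Linear Programming Algorithm}\label{sec:alg}

Throughout this section, $\varepsilon\in(0,1]$ and
\[
\delta=\frac\varepsilon3,\qquad \lambda=\frac{\varepsilon}{12k^3},\qquad \eta=\frac{\delta\lambda^k}{2k(2^k+1)}.
\]

\subsection{Configurations and records}

Fix a zone $B$ and a node $n$. A \emph{basis} is a maximal forest among the lines of $B$ in $G_n$. A \emph{port} is the set of loads of $\D_n$ in a component of $G_n-B$ that does not contain the source. There are at most $k$ ports.

\begin{proposition}\label{prop:zones}
The spanning trees of $G_n$ are the unions of one basis per zone. If $z$ is the basis of $B$ and $l\in z$, then the set $\D(z,l)$ of loads fed through $l$ does not depend on the other bases and is a union of ports. The flow on such a tree can be realized as a DC flow without closing the monitored lines that carry nothing.
\end{proposition}

Let $F_0=\min_i d_i/2$. The \emph{levels} are $0$ and the numbers $F_0(1+\delta)^j$, $j\ge0$, up to the first one that is at least $d(\D)$. Put $0^+=F_0$, and $F^+=(1+\delta)F$ for a positive level $F$. A \emph{configuration} $\tau=(z,F)$ consists of a basis $z$ and levels $F_l\le u_{ln}$, $l\in B$, that vanish outside $z$. It \emph{avoids} a set $A$ if $F$ vanishes on $A$.

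For a nonempty $S\subseteq B$, the largest probability that all lines of $S$ fail under flows $F$ is
\[
\rho_{mS}(F)=\min_{l\in S}q_{lm}(F_l)\ \ \text{(robust)},\qquad
\rho_{mS}(F)=\prod_{l\in S}q_{lm}(F_l)\ \ \text{(independent)}.
\]
Let $\bar r\ge0$ be the least integer such that $2^{-\bar r}$ is at most every positive value of $\rho$ on vectors of levels.

A \emph{mark} of zone $B$ is a triple $\mu=(m,S,r)$ with $m\ne1$, $\emptyset\ne S\subseteq B$, and $r\in\{0,\dots,\bar r\}$. It stands for a failure of $S$, on the move to $m$, that had probability about $2^{-r}$. Its weight is $\omega(\mu)=\lambda^{|S|}2^{-r-1}$. A \emph{record} at $n$ is a set $h$ of marks of one zone, at distinct nodes of $\Pi(n)$, whose line sets are disjoint. Thus $|h|\le k$. Let $S(h)$ be the union of these sets, and let $\omega(h)=\prod_{\mu\in h}\omega(\mu)$.

\subsection{A deterministic lower bound}

In the LP below, all variables are nonnegative. Constraints~\eqref{lp:mass}--\eqref{lp:link} are imposed for every zone (whose index we suppress), node $n$, record $h$ at $n$, and load $i\in\D_n$. The index $\tau=(z,F)$ ranges over the configurations at $n$ that avoid $S(h)$.
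\begin{subequations}\label{lp}
\begin{align}
\LB=\min\quad&\sum_{i\in\D}w_is_i\notag\\
\text{s.t.}\quad&\sum_\tau\pi_{nh\tau}=M_h,\qquad M_\emptyset=1,\label{lp:mass}\\
&M_{h\cup\{(m,S,r)\}}=\sum_{\tau:\,\rho_{mS}(F)\ge2^{-r}}\pi_{nh\tau}\quad\text{for marks with }m\in\mathcal C(n),\ S\cap S(h)=\emptyset,\label{lp:step}\\
&s_{ih\tau}\le\pi_{nh\tau},\qquad\sum_{j\in\D(z,l)}d_j(\pi_{nh\tau}-s_{jh\tau})\le F_l^+\pi_{nh\tau}\quad\text{for all }\tau,\ l\in z,\label{lp:flow}\\
&\sum_\tau s_{ih\tau}\le s_i+\sum_{\emptyset\ne h'\subseteq h}(\eta+e_{ih'}),\label{lp:link}\\
&\sum_{\text{zones}}\ \sum_{h\ne\emptyset}\omega(h)\,e_{ih}\le\frac{s_i}{4\eta}\quad\text{for all }i\in\D.\label{lp:bessel}
\end{align}
\end{subequations}
Here $s_i$ is the expected fraction of load $i$ that is shed. The variables $\pi_{nh\tau}$ and $s_{ih\tau}$ describe a policy conditional on the record $h$, and $e_{ih}$ measures the extra shedding caused by $h$. Constraint~\eqref{lp:bessel} makes all zones share one budget for this extra shedding. It is the reason that our factor does not depend on the number of zones.

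\begin{proposition}\label{prop:lower}
$\LB\le\OPT_{\rm rad}$.
\end{proposition}

\subsection{Algorithm design and upper bound}

To treat both parts of Theorem~\ref{thm:main} together, we evaluate the tables under a second family of nondecreasing curves $\hat q$. We assume that, for some $\kappa\ge1$,
\begin{equation}\label{eq:kappa}
\hat q_{lm}((1+\varepsilon)f)\le\kappa\,q_{lm}(f)\qquad\text{for all }l,m,f.
\end{equation}
Given a set $I\subseteq\D$ of retained loads, the local cost of a configuration at $n$ is
\begin{equation}\label{eq:c}
c_n(z,F)=\min_{0\le x\le1}\Big\{\sum_{i\in I\cap\D_n}w_i(1-x_i):\ \sum_{i\in I\cap\D(z,l)}d_ix_i\le(1+\varepsilon)F_l\ \text{ for all }l\in z\Big\}.
\end{equation}
Each zone $B$ solves the following dynamic program over $A\subseteq B$:
\begin{equation}\label{eq:V}
V_n^B(A)=\min_{(z,F)\text{ avoiding }A}\Big\{c_n(z,F)+\sum_{m\in\mathcal C(n)}\ \sup_{\Pp\in\mathcal P(\hat q_m((1+\varepsilon)F))}\E_\Pp\,V_m^B(A\cup R)\Big\}.
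\end{equation}
Here the laws are on subsets of $B$.

\begin{algorithm}[ht]
\caption{Construction of the mapping policy}\label{alg:map}
\begin{algorithmic}[1]
\State Solve~\eqref{lp} and set $I\gets\{i\in\D:s_i\le\eta\}$;
\State For each zone $B$, solve~\eqref{eq:V} and tabulate the minimizers $(z,F)$, with the minimizers $x^B$ of~\eqref{eq:c};
\State Set $\UB\gets w(\D\setminus I)+\sum_BV_1^B(\emptyset)$;
\State Online, close the lines with $F_l>0$ and a spanning forest of the unmonitored lines in service;
\State Serve $x_i=\min_Bx_i^B$ for $i\in I$, and $x_i=0$ for $i\notin I$.
\end{algorithmic}
\end{algorithm}

The analysis needs one configuration that serves all loads that the LP nearly always serves. Moreover, each failure that this configuration risks must also be risked by a fixed share of the LP solution.

\begin{proposition}\label{prop:select}
Fix a zone $B$ and a record $h$ at $n$ with $M_h\ge\lambda^k$, and let
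\[
J=\Big\{i\in I\cap\D_n:\sum_{\emptyset\ne h'\subseteq h}e_{ih'}\le\eta\Big\}.
\]
There is a configuration $(\hat z,\hat F)$ avoiding $S(h)$ such that
\begin{enumerate}
\item[(i)] $d(J\cap\D(\hat z,l))\le(1+\varepsilon)\hat F_l$ for all $l\in\hat z$;
\item[(ii)] for every nonempty $S\subseteq B$, the configurations $\tau=(z,F)$ with $F_l\ge\hat F_l$ for all $l\in S$ have total mass $\sum\pi_{nh\tau}\ge\lambda^{|S|}M_h$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:upper}
The policy of Algorithm~\ref{alg:map} is radial, and its flows satisfy $|f_l|\le(1+\varepsilon)F_l$. Its cost under the curves $\hat q$ is at most $\UB$, and
\[
\UB\le C\cdot\LB,\qquad\text{where}\quad C=\frac{(4\kappa/\lambda)^k}{4\eta^2}=\kappa^k(2k/\varepsilon)^{O(k)}.
\]
\end{proposition}

The constant $C$ is very large even for small $k$, and we have not optimized it. On a given instance, the computed bounds $\LB$ and $\UB$ can be used in its place.

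\subsection{The dependence on the zone size}

\begin{theorem}\label{thm:hard}
Fix $k\ge3$. In either model, it is NP-hard to approximate $\OPT$ within a factor $k!/2-1$. The same holds for finding a deterministic, polynomial-time computable policy within this factor. This is so even with no flow limits and with every curve equal to $0$ or $\min\{1,2kf\}$.
\end{theorem}

The reduction uses unmonitored lines that are in service only at some nodes. Together with Theorem~\ref{thm:main}(a), it shows that the best polynomial-time factor for concave curves without flow limits is $k^{\Theta(k)}$, unless P${}={}$NP. Under the same hypothesis, no constant factor is possible on general grids.

\section{A Forecast-Free Policy for Tree Grids}\label{sec:radial}

Now let the grid be a tree in which every line is monitored, and let $P_b$ be the path from the source to bus $b$. In stage $t$, bus $b$ has demand $d_{bt}$ and shedding cost $w_{bt}$, both known in advance. The following data are revealed only at the start of stage $t$:
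\begin{itemize}
\item the curves $\min\{1,\gamma_{lt}+\beta_{lt}f\}$, with $\gamma_{lt},\beta_{lt}\ge0$, for failures between stages $t$ and $t+1$;
\item a nonempty compact set $X_t$ of feasible vectors of served fractions, such that $0\le x'\le x\in X_t$ implies $x'\in X_t$. Flow limits define such a set.
\end{itemize}
A bus whose path contains a failed line cannot be served. Let $\OPT^\star$ be the optimal cost when all these data are known in advance and failures are independent.

Algorithm~\ref{alg:price} keeps an exposure $y_j\in[0,2]$ for each bus. It charges each present load for the future load that it endangers, and sheds the load if the charge exhausts its budget. Exposures grow even when the load is shed. This keeps the policy from paying indefinitely to protect the same bus.

\begin{algorithm}[ht]
\caption{Exposure pricing}\label{alg:price}
\begin{algorithmic}[1]
\State $y_j\gets0$ for all buses $j$;
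\For{$t=1,\dots,T$}
\State $H_{bt}\gets(2-y_b)w_{bt}$ and $\bar w_{bt}\gets\sum_{t'>t}w_{bt'}$ for all $b$;
\State $\Delta_{0jt}\gets\min\{\sum_{l\in P_j}\gamma_{lt},\,2-y_j\}$ and $y_j\gets y_j+\Delta_{0jt}$ for all $j$;
\For{each bus $b$, in any order}
\State Let $\Delta_j(\theta)=\min\{\theta\,d_{bt}\sum_{l\in P_b\cap P_j}\beta_{lt},\,2-y_j\}$;
\State Find the largest $\theta\in[0,1]$ with $\sum_j\bar w_{jt}\Delta_j(\theta)\le H_{bt}$;
\State $\Delta_{bjt}\gets\Delta_j(\theta)$ and $y_j\gets y_j+\Delta_{bjt}$ for all $j$; \ $\chi_{bt}\gets\sum_j\bar w_{jt}\Delta_{bjt}$;
\EndFor
\State Choose $x_t\in X_t$ minimizing $\Lambda_t=\sum_b(H_{bt}-\chi_{bt})(1-x_{bt})$, with $x_{bt}=0$ if $\chi_{bt}=H_{bt}$;
\State Serve the fraction $x_{bt}$ at each bus that is still connected;
\EndFor
\end{algorithmic}
\end{algorithm}

Each stage takes polynomially many arithmetic operations and one linear optimization over $X_t$.

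\begin{theorem}\label{thm:radial}
In the setting of this section, for every sequence of data, the cost of Algorithm~\ref{alg:price} in the robust model is at most $3\,\OPT^\star$.
\end{theorem}

The vectors $x_t$ do not depend on the observed failures. So on a tree grid, wildfire forecasts, independence of failures, and re-optimization after failures are together worth at most a factor $3$. Averaging over scenarios gives the same factor on any scenario tree in which loads depend only on the stage and the next curves are known at dispatch.

One loop changes this. Take two parallel lines, with a unit load of weight one in stages $1$ and $3$. In stage $1$, both curves are $\min\{1,4f\}$. In stage $2$, the fire destroys one line and spares the other. With foresight, the operator uses the doomed line first and loses nothing. Without it, the operator either sheds at least half of the first load or destroys a line, which may be the one that the fire spares.

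\section{Conclusion}\label{sec:concl}

For single-source load shedding with concave failure curves and no flow limits, we determined the approximability of dynamic line switching in terms of the zone size, up to the constant in the exponent. Local look-up tables attain this bound. On tree grids with known loads and affine curves, a factor $3$ is possible without a scenario tree. Our results give no useful factor for a large meshed core, and they do not cover generator limits, ramping, or a cap on failures. We do not know whether the additive term in Theorem~\ref{thm:main}(b) can be removed, or whether the factor $3$ is optimal.

\appendix
\section{Technical Proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:zones}}]
Every cycle lies in one zone, so a set of lines is a forest exactly when its part in each zone is a forest. This gives the first claim.

Each basis connects the endpoints of every line of its zone in $G_n$. Hence the two components of the tree minus $l$ are also the components of the graph formed by $z\setminus\{l\}$ and all lines of $G_n-B$. They do not depend on the other bases, and each is a union of components of $G_n-B$.

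Finally, the tree lines that carry flow, together with a spanning forest of the unmonitored lines in service, form a forest in the grid. The flow extends to this forest. On a forest, every flow that satisfies power balance is a DC flow.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
Fix any deterministic radial policy. We construct admissible failure laws and a feasible solution of~\eqref{lp} whose objective is the policy's expected cost under these laws. Taking the infimum over policies then proves the claim.

\emph{Failure laws.} Given the flows, let the zones fail independently of each other, with marginals exactly $q_{lm}(|f_l|)$. Within a zone, use the comonotone law in the robust model and the product law in the independent model. In both cases, $\Pp(S\subseteq R)=\rho_{mS}(|f|)$ for every nonempty $S\subseteq B$.

We generate this law as follows. Independently for each pair $(B,m)$, draw a set $\Sigma_{Bm}\subseteq B$, a uniform $U_{Bm}\in(0,1]$, and auxiliary randomness, all mutually independent. Let $\Pp(\Sigma_{Bm}=S)=\lambda^{|S|}$ for $S\ne\emptyset$. This is possible because $(1+\lambda)^k-1<1$. If $\Sigma_{Bm}=\emptyset$, sample from the zone's law. If $\Sigma_{Bm}=S\ne\emptyset$, sample from it conditional on $S\subseteq R$ when $U_{Bm}\le\rho_{mS}(|f|)$, and conditional on $S\not\subseteq R$ otherwise. This leaves the law unchanged. The decisions at $n$ depend only on the draws at nodes of $\Pi(n)$.

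\emph{Local variables.} At each node $n$, extend the policy's forest to a spanning tree of $G_n$ by a fixed rule, and round each $|f_l|$ down to a level $F_l$. Then $F_l\le|f_l|<F_l^+$, and each zone has a random configuration $\tau_n$.

For a record $h$ of zone $B$, define two events.
\begin{itemize}
\item $\mathcal E_h$: for each $(m,S,r)\in h$, we have $\Sigma_{Bm}=S$ and $2^{-r-1}<U_{Bm}\le2^{-r}$. Its probability is $\omega(h)$.
\item $\mathcal G_h$: for each $(m,S,r)\in h$, the levels $F$ used at the parent of $m$ satisfy $\rho_{mS}(F)\ge2^{-r}$.
\end{itemize}
On $\mathcal E_h\cap\mathcal G_h$, each mark has $U_{Bm}\le\rho_{mS}(F)\le\rho_{mS}(|f|)$. So all lines of $S(h)$ have failed, and $\tau_n$ avoids $S(h)$. Put $X_i=1-x_i$ and
\begin{gather*}
s_i=\E X_i,\qquad M_h=\Pp(\mathcal G_h\mid\mathcal E_h),\qquad \pi_{nh\tau}=\Pp(\mathcal G_h,\ \tau_n=\tau\mid\mathcal E_h),\\
s_{ih\tau}=\E\big[X_i\mathbf 1\{\mathcal G_h,\ \tau_n=\tau\}\mid\mathcal E_h\big].
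\end{gather*}
Then~\eqref{lp:mass} holds. Constraint~\eqref{lp:step} holds because the draws at a child $m$ are independent of those on $\Pi(n)$. Constraint~\eqref{lp:flow} follows from $X_i\le1$ and $\sum_{j\in\D(z,l)}d_jx_j=|f_l|<F_l^+$.

\emph{Coupling constraints.} The variables $Y_{Bm}=(\Sigma_{Bm},\lfloor\log_2(1/U_{Bm})\rfloor)$ are independent. For a set $K$ of pairs $(B,m)$, let
\[
X_{i,K}=\sum_{K'\subseteq K}(-1)^{|K\setminus K'|}\,\E[X_i\mid Y_{K'}].
\]
By the Hoeffding decomposition~\cite{Hoeffding,Efron}, these variables are pairwise orthogonal and $\E[X_i\mid Y_K]=\sum_{K'\subseteq K}X_{i,K'}$. Therefore $\sum_K\E X_{i,K}^2\le\E X_i^2\le s_i$.

A record $h$ specifies a set $K$ and one value of $Y_K$, which occurs with probability $\omega(h)$. Let $g_{ih}$ be the corresponding value of $X_{i,K}$. Distinct nonempty records, from any zones, specify distinct pairs of a set and a value. Hence
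\[
\E[X_i\mid\mathcal E_h]=s_i+\sum_{\emptyset\ne h'\subseteq h}g_{ih'},\qquad\sum_{\text{zones}}\ \sum_{h\ne\emptyset}\omega(h)g_{ih}^2\le s_i.
\]
Set $e_{ih}=\max\{g_{ih}-\eta,0\}$. Since $\sum_\tau s_{ih\tau}\le\E[X_i\mid\mathcal E_h]$ and $g_{ih}\le\eta+e_{ih}$, the first relation gives~\eqref{lp:link}. Since $e_{ih}\le g_{ih}^2/(4\eta)$, the second gives~\eqref{lp:bessel}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:select}}]
Write $\pi_\tau=\pi_{nh\tau}$. For $i\in J$, constraint~\eqref{lp:link} gives
\[
\sum_\tau s_{ih\tau}\le\eta+(2^k-1)\eta+\eta=(2^k+1)\eta.
\]
Let $J_1,J_2,\dots$ be the nonempty intersections of $J$ with the ports. There are at most $k$ of them. Call $\tau$ \emph{good} if $\pi_\tau>0$ and $\sum_{i\in J_v}d_is_{ih\tau}\le\delta\,d(J_v)\pi_\tau$ for all $v$. By Markov's inequality, the other configurations have mass at most $k(2^k+1)\eta/\delta=\lambda^k/2$. So the good ones have mass at least $M_h/2$.

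Let $\tau=(z,F)$ be good. Put $\phi_l(z)=d(J\cap\D(z,l))$ for $l\in z$, and $\phi_l(z)=0$ otherwise. Since $\D(z,l)$ is a union of ports, \eqref{lp:flow} gives $(1-\delta)\phi_l(z)\le F_l^+$. If $F_l=0$, then $\phi_l(z)<\min_id_i$, so $\phi_l(z)=0$. If $F_l>0$, then $\phi_l(z)\le\frac{1+\delta}{1-\delta}F_l\le(1+\varepsilon)F_l$.

Let $\hat F_l(z)$ be the least level that is at least $\phi_l(z)/(1+\varepsilon)$. We have shown that
\begin{equation}\label{eq:dom}
\hat F(z)\le F\qquad\text{for every good }(z,F).
\end{equation}
So for every good $(z,F)$, the pair $(z,\hat F(z))$ is a configuration that avoids $S(h)$ and satisfies (i).

Next we count the possible values of $\hat F_l(z)$. A positive $\phi_l(z)$ is a sum of at most $k$ of the numbers $d(J_v)$, so it lies in one of the intervals $[d(J_v),k\,d(J_v)]$. Since $\ln(1+\delta)\ge\varepsilon/4$, each interval yields at most $2+4(\ln k)/\varepsilon\le(4k-2)/\varepsilon$ levels. Including zero, $\hat F_l(z)$ takes at most $4k^2/\varepsilon=1/(3k\lambda)$ values.

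For each nonempty $S\subseteq B$, group the good configurations by the vector $(\hat F_l(z))_{l\in S}$. There are at most $(3k\lambda)^{-|S|}$ groups. Call a group \emph{light} if its mass is below $\lambda^{|S|}M_h$. Over all $S$, the light groups have total mass at most
\[
M_h\sum_{S\ne\emptyset}(3k)^{-|S|}\le(e^{1/3}-1)M_h<M_h/2.
\]
So some good configuration lies in no light group. Let $\hat z$ be its basis and $\hat F=\hat F(\hat z)$. By~\eqref{eq:dom}, every member of its group for $S$ has levels at least $\hat F$ on $S$. This proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:upper}}]
\emph{The cost is at most $\UB$.} The bases chosen by the zones form a spanning tree. Since $x_i\le x_i^B$, the flow on each of its lines is at most $(1+\varepsilon)F_l$. In particular, lines with $F_l=0$, which include the failed lines, carry nothing. By Proposition~\ref{prop:zones}, this flow is realized.

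The restriction to $B$ of any law admissible under $\hat q$ is therefore admissible in~\eqref{eq:V}. Also, $1-\min_Bx_i^B\le\sum_B(1-x_i^B)$. By backward induction, the cost-to-go on the loads of $I$ from state $(n,A)$ is at most $\sum_BV_n^B(A\cap B)$.

\emph{A comparison policy for one zone.} Fix $B$. We define a history-dependent policy for~\eqref{eq:V}. It keeps a record $h$, initially empty, such that $S(h)$ is the set of failed lines of $B$ and $M_h\ge\lambda^{|S(h)|}$.

At node $n$, it uses the configuration $(\hat z,\hat F)$ of Proposition~\ref{prop:select}. By (i), its stage cost is at most $w((I\cap\D_n)\setminus J)$. Suppose that the set of newly failed lines on the move to $m$ is $S\ne\emptyset$. By~\eqref{eq:kappa}, this has conditional probability at most $\kappa^{|S|}\rho_{mS}(\hat F)$. So $\rho_{mS}(\hat F)>0$ almost surely, and there is a unique $r\in\{0,\dots,\bar r\}$ with
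\[
2^{-r}\le\rho_{mS}(\hat F)<2^{1-r}.
\]
The policy adds $\mu=(m,S,r)$ to $h$. Now $\rho_{mS}$ is nondecreasing and depends only on the coordinates in $S$. So (ii) and~\eqref{lp:step} give $M_{h\cup\{\mu\}}\ge\lambda^{|S|}M_h$, which maintains the invariant.

\emph{Its cost.} Under any admissible laws and given any past, a specified mark $\mu=(m,S,r)$ is added with probability at most
\[
\kappa^{|S|}2^{1-r}\le(4\kappa/\lambda)^{|S|}\omega(\mu).
\]
The marks of a record lie at distinct nodes, and their line sets have total size at most $k$. Hence the random record $h$ held at $n$ contains a given record $h'$ with probability at most $(4\kappa/\lambda)^k\omega(h')$. For $i\in I\cap\D_n$, Markov's inequality gives
\[
\Pp(i\notin J)\le\frac1\eta\,\E\sum_{\emptyset\ne h'\subseteq h}e_{ih'}\le\frac{(4\kappa/\lambda)^k}{\eta}\sum_{h'\ne\emptyset}\omega(h')e_{ih'},
\]
where the last sum is over the records of $B$ at $n$.

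Against the laws that attain the suprema in~\eqref{eq:V}, every policy has expected cost at least $V_1^B(\emptyset)$. Summing over loads and zones and applying~\eqref{lp:bessel}, we obtain
\[
\sum_BV_1^B(\emptyset)\le C\sum_{i\in I}w_is_i.
\]
Finally, $w(\D\setminus I)\le\eta^{-1}\sum_{i\notin I}w_is_i$ and $\eta^{-1}\le C$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Running time.} The number of levels and the integer $\bar r$ are polynomial in the input length. Each zone has at most $(1+T2^k(\bar r+1))^k$ records at a node, and polynomially many configurations. So~\eqref{lp} has polynomial size for fixed $k$ and $\varepsilon$. Recursion~\eqref{eq:V} has at most $2^k$ states per node. In the robust model, each supremum is an LP with at most $2^k$ variables. In the independent model, it is the maximum of a multilinear function over a box, attained at one of at most $2^k$ corners.

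\emph{Part (a).} Let $q^\circ(f)=q(f/k)$. We first show that $\OPT_{\rm rad}$ under $q^\circ$ is at most $\OPT$ under $q$.

Take any feasible action, with flows $f$. Choose a spanning tree of $G_n$ of maximum total $|f_l|$, and let $f'$ serve the same loads on this tree. For a tree line $l$, the value $|f'_l|$ is the net flow of $f$ across the fundamental cut of $l$. Every other line of this cut lies on a cycle with $l$, so the cut has at most $k$ lines. By maximality of the tree, each carries at most $|f_l|$. Thus $|f'_l|\le k|f_l|$ for all $l$. It follows that $f'$ uses no failed line and that $q^\circ_{lm}(|f'_l|)\le q_{lm}(|f_l|)$. Backward induction in~\eqref{eq:Q} proves the claim.

Now run Algorithm~\ref{alg:map} with $\varepsilon=1$, the curves $q^\circ$ in the LP, and $\hat q=q$. Since $q(2f)\le(2k)^\nu q^\circ(f)$, condition~\eqref{eq:kappa} holds with $\kappa=(2k)^\nu$. There are no flow limits, so the policy is feasible. Propositions~\ref{prop:lower} and~\ref{prop:upper} give the stated inequalities.

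\emph{Part (b).} Run Algorithm~\ref{alg:map} with $\hat q(f)=q(f/(1+\varepsilon))$ and $\kappa=1$, and divide all allowances by $1+\varepsilon$. Then $|f_l|\le F_l\le u_{ln}$, so the policy is feasible. Its failure probabilities are at most $q_{lm}(F_l)=\hat q_{lm}((1+\varepsilon)F_l)$, and the scaling sheds at most an extra fraction $\varepsilon$ of each load. The induction in Proposition~\ref{prop:upper} therefore bounds its cost by $\UB+\varepsilon w(\D)\le C\cdot\OPT_{\rm rad}+\varepsilon w(\D)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}}]
We use~\cite[Theorem~1.4]{Sachdeva}: for every integer $r\ge4$ and every $\xi>0$, it is NP-hard to approximate minimum-weight vertex cover in $r$-uniform $r$-partite hypergraphs, with the partition given, within $r/2-1+1/(2r)-\xi$. Take $r=k!$ and index the parts by the permutations of $\{1,\dots,k\}$. Let $W$ be the total vertex weight.

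\emph{Grid.} The grid is a chain with one link for each hyperedge $e$. The link consists of $k$ parallel monitored lines, numbered $1,\dots,k$, and a parallel unmonitored bypass. The monitored lines of each link form a zone. The source is at one end of the chain, and all loads have unit demand and lie at the other end.

\emph{Scenario tree.} The first nodes are the prefixes of permutations, with the empty prefix as the root and uniform branching. At a prefix of length less than $k$, all bypasses are out of service, and there is one load of weight $2W$. On the moves out of this node, lines whose numbers occur in the prefix have curve $0$. The other lines have curve $\min\{1,2kf\}$.

Each full permutation $\sigma$ is followed by a path with one node for each vertex $v$ in part $\sigma$. This node has one load, whose weight is that of $v$. The bypass of $e$ is in service there exactly when $v\notin e$. All remaining curves are $0$.

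\emph{From a cover to a policy.} For each $e$, choose a permutation $\sigma(e)$ such that the vertex of $e$ in part $\sigma(e)$ is in the cover. At the prefix of $\sigma(e)$ of length $j<k$, use line $\sigma(e)_{j+1}$ in link $e$. It has never carried flow, so it has not failed. When the scenario first departs from $\sigma(e)$, the number just appended names a line that has never carried flow and has curve $0$ from then on. Use that line afterwards.

Thus link $e$ keeps a working line in every scenario except $\sigma(e)$. Every prefix load and every load of a vertex outside the cover can be served. The cost is at most the weight of the cover.

\emph{From a policy to a cover.} Let exactly those lines fail whose failure bound equals $1$. This deterministic rule is admissible in both models. If the policy sheds more than half of a prefix load, its cost is at least $W$, and we take all vertices as the cover.

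Otherwise, fix $e$. Suppose that, at some prefix of length less than $k$, all lines of $e$ named in the prefix have failed. This holds at the root. Some other line of $e$ carries at least $1/(2k)$, so it fails on the move to every child. Append its number to the prefix. After $k$ steps we reach a permutation $\sigma$ at which all $k$ lines of $e$ have failed. The load of the vertex of $e$ in part $\sigma$ is then shed entirely.

So the vertices whose loads are shed entirely form a cover, of weight at most the policy's cost. This cover can be found by simulating the policy on the tree. The two directions show that $\OPT$ equals the minimum weight of a cover, and both claims follow.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:radial}}]
Let $y_{jt}$ be the exposure at the start of stage $t$, and define
\[
\Gamma=\sum_t\Lambda_t+\sum_{j,t}w_{jt}y_{jt}=\sum_t\Big(\Lambda_t+\sum_j\bar w_{jt}\Delta_{0jt}+\sum_b\chi_{bt}\Big).
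\]
The two expressions agree by exchanging the order of summation. All these quantities are deterministic. Setting $x_{bt}=0$ when $\chi_{bt}=H_{bt}$ preserves feasibility and does not change the objective, so $\Lambda_t$ is the minimum over all of $X_t$. We show that the cost of the algorithm is at most $\Gamma$ and that $\Gamma\le3\,\OPT^\star$.

\emph{Upper bound.} Write $y_{jt}=a_{jt}+v_{jt}$, where
\[
a_{jt}=\sum_{t'<t}\Big(\Delta_{0jt'}+\sum_bx_{bt'}\Delta_{bjt'}\Big),\qquad v_{jt}=\sum_{t'<t}\sum_b(1-x_{bt'})\Delta_{bjt'}.
\]
Suppose that $x_{jt}>0$. Then $H_{jt}>0$, so $y_{jt}<2$, and no earlier increment of $y_j$ was truncated. Also, $x_{bt'}>0$ implies $\chi_{bt'}<H_{bt'}$, and hence $\theta=1$ in that step. The actual flows are at most those of $x_{t'}$. So $a_{jt}$ bounds the sum of the failure probabilities on $P_j$ before stage $t$. By the union bound, bus $j$ is disconnected at stage $t$ with probability at most $a_{jt}$, under any correlation. The cost is therefore at most $\sum_{j,t}w_{jt}(1-x_{jt}+x_{jt}a_{jt})$.

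Next, $2w_{jt}=H_{jt}+w_{jt}y_{jt}$, and
\[
\sum_{b,t}(1-x_{bt})H_{bt}=\sum_t\Lambda_t+\sum_{b,t}(1-x_{bt})\chi_{bt}=\sum_t\Lambda_t+\sum_{j,t}w_{jt}v_{jt}.
\]
So the cost is at most
\[
\frac12\sum_t\Lambda_t+\sum_{j,t}w_{jt}\Big(\frac{v_{jt}+(1-x_{jt})y_{jt}}2+x_{jt}a_{jt}\Big).
\]
The term in parentheses is affine in $x_{jt}$ and is at most $y_{jt}$ at both $x_{jt}=0$ and $x_{jt}=1$. Hence the cost is at most $\Gamma$.

\emph{Lower bound.} Let $x^*$ be the random served fractions of any policy that knows all the data, under independent failures. Since $x_t^*\in X_t$,
\[
\Lambda_t+\sum_b\chi_{bt}\le\sum_bH_{bt}(1-x^*_{bt})+\sum_b\chi_{bt}x^*_{bt}.
\]
Put $\zeta_{jt}=\Delta_{0jt}+\sum_bx^*_{bt}\Delta_{bjt}$. Summing over stages gives
\begin{equation}\label{eq:Gamma}
\Gamma\le\sum_{j,t}w_{jt}\Big((2-y_{jt})(1-x^*_{jt})+\sum_{t'<t}\zeta_{jt'}\Big).
\end{equation}
Let $Z_{jt}$ indicate that bus $j$ is disconnected at stage $t$ under this policy. We claim that
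\begin{equation}\label{eq:Z}
\E\zeta_{jt}\le\E\big[Z_{j,t+1}-Z_{jt}+(y_{j,t+1}-y_{jt})Z_{j,t+1}\big].
\end{equation}
Condition on the history through the decision in stage $t$. We always have $\zeta_{jt}\le y_{j,t+1}-y_{jt}$, which settles the case $Z_{jt}=1$. Now let $Z_{jt}=0$. The policy's flows $f^*$ satisfy $\zeta_{jt}\le\sum_{l\in P_j}(\gamma_{lt}+\beta_{lt}|f_l^*|)$. By independence, some line of $P_j$ fails with probability at least $1-e^{-\zeta_{jt}}$. The conditional expectation on the right of~\eqref{eq:Z} is then at least $(1+\zeta_{jt})(1-e^{-\zeta_{jt}})\ge\zeta_{jt}$, because $e^\zeta\ge1+\zeta$. This proves the claim.

Since $Z_{jt}$ is nondecreasing in $t$ and $Z_{jt}\le1-x^*_{jt}$, summing~\eqref{eq:Z} gives
\[
\E\sum_{t'<t}\zeta_{jt'}\le(1+y_{jt})\,\E(1-x^*_{jt}).
\]
Taking expectations in~\eqref{eq:Gamma}, we conclude that $\Gamma\le3\sum_{j,t}w_{jt}\E(1-x^*_{jt})$.
\end{proof}

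\end{document}
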